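\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}[section]
\newcommand{\Ot}{\widetilde O}
\newcommand{\avg}{\frac1G\sum_{g=1}^G}

\title{An Elementary Proof of\\ Third-Order Refinement for Cluster Robust Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cluster robust $t$-tests can over-reject when clusters are few. \citet{GU} show that, given a Cram\'er-Edgeworth expansion, a closed-form critical value brings the size within $o(G^{-1})$ of the nominal level with $G$ clusters. This paper gives a short proof of their theorem, based on one bound for the distance between residual scores and true scores. It also gives a new proof of the expansion itself, which uses only one-dimensional characteristic functions and invokes no existing expansion theorem. This proof works under weaker conditions: sixteen moments, and a bounded density for the scalar score in a positive fraction of the clusters.

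\begin{description}
\item[Keywords:] Clustered errors, Cram\'er-Edgeworth expansion, Studentized statistics
\item[JEL Classification:] C12, C21
\end{description}
\end{abstract}
\newpage

\section{Introduction}

Empirical researchers routinely cluster their standard errors, and the accuracy of the resulting $t$-test depends on the number $G$ of clusters. When $G$ is small, the test with the normal critical value tends to reject too often \citep{CM}. \citet{GU}, henceforth GU, correct this critical value by an estimated Cornish-Fisher term. Their main theorem (GU, Theorem 2) states that the corrected test has size $\alpha+o(G^{-1})$ if the $t$-statistic has a second-order Cram\'er-Edgeworth expansion given the regressors. A companion result (GU, Theorem 3), which takes up most of their appendix, gives conditions for that expansion.

In this paper, we give simpler proofs of both results. The proof of the main theorem needs only Markov's inequality and Taylor's theorem. The proof of the expansion needs Esseen's smoothing inequality as well.

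Three changes account for the simplification. First, we treat all the estimated moments at once. GU expand the error of each of four moment estimators, and then pass tail bounds through sums, products, and inverses (their Lemmas A.1--A.3). We observe that replacing errors by residuals moves every score by at most a constant times the norm of the average score. This controls every sample moment of degree at most four on a single event, and the variance estimator is just one of these moments. We keep two ingredients of their proof: Markov's inequality for fourth moments, and the argument of \citet{Hall83} that places the estimated critical value between two constants.

Second, we do not expand the ratio that defines $t$. GU start from a multivariate expansion for an augmented score \citep[Theorem 20.6]{BR}, transfer it to $t$ as in \citet{BG}, and identify the polynomials by matching moments of every order. This takes nine lemmas, including a computation of four moments of a Taylor approximation to $t$. We fix $z$ and clear the denominator in the inequality $t\le z$. The leading effect of Studentization then becomes part of a scalar sum of independent variables, and what remains is a quadratic form of size $G^{-1}$. One calculation of the characteristic function both proves the expansion and produces its coefficients.

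Third, because the sum is scalar, only the scalar score has to be smooth. The augmented score and the removal of its linearly dependent components are no longer needed. As a result, our expansion allows the cluster Gram matrices to differ, allows many clusters to be discrete or degenerate, and requires no more moments than the main theorem does.

The tools behind the second change are known. Clearing the denominator to obtain a statistic that depends on the threshold is a familiar device for Studentized statistics \citep[e.g.,][]{WJZ,JW}. Setting aside a block of observations to bound a characteristic function at high frequencies comes from work on $U$-statistics \citep{CJV,BGZ86}. For general symmetric statistics, smoothness of the linear part does not guarantee a remainder of $o(G^{-1})$ \citep{BGZ97}. It suffices here because our quadratic part has size $G^{-1}$ rather than $G^{-1/2}$.

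Other related papers consider different sampling schemes. \citet{DMN} expand the cluster robust $t$-statistic with random regressors. For i.i.d.\ observations, \citet{Hall87} expands Student's statistic under minimal moment conditions, and \citet{BeR} and \citet{Das} obtain further results for self-normalized sums. These i.i.d.\ results need fewer moments than ours, but they do not cover regression with heterogeneous clusters.

Section \ref{sec:main} describes the test and states the results, and Section \ref{sec:conclusion} concludes. All proofs are in the appendix. The test is unchanged, so we refer to GU for simulations.

\section{Asymptotic Refinement with Clustered Errors}\label{sec:main}

\subsection{The Setup}

The model is $Y_g=X_g\beta+u_g$ for $g=1,\ldots,G$, where $X_g$ is $N_g\times k$. All probabilities are conditional on the regressors, and we suppress the conditioning. Thus the $X_g$ are constants, and the $u_g$ are independent with mean zero. We test $H_0:\lambda'\beta=c_0$ against the two-sided alternative at level $\alpha\in(0,1)$. Let $H_g=X_g'X_g$ and $\Pi=(\avg H_g)^{-1}$. With the OLS estimator $\hat\beta$ and the residuals $\hat u_g=Y_g-X_g\hat\beta$, define
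$$
t=\sqrt G\,\frac{\lambda'\hat\beta-c_0}{\hat\sigma},\qquad
\hat\sigma^2=\avg(\lambda'\Pi X_g'\hat u_g)^2,\qquad
\sigma^2=\avg E[(\lambda'\Pi X_g'u_g)^2].
$$
Throughout, $\Pi$ exists and $\sigma>0$. Statistics may be defined arbitrarily when $\hat\sigma=0$.

Write $e_g=\sigma^{-1}\Pi X_g'u_g$ and $\lambda_g=H_g\Pi\lambda$. The scores and the matrix used by GU are
$$
\omega_{1g}=\lambda'e_g,\qquad
\omega_{2g}=\begin{pmatrix}e_g\\ \lambda_g\omega_{1g}\end{pmatrix},\qquad
\Gamma=\begin{pmatrix}-\avg\lambda_g\lambda_g'&I_k\\ I_k&O\end{pmatrix}.
$$
Note that $\avg E[\omega_{1g}^2]=1$. A bar denotes an average over $g$. Since $\hat\beta-\beta=\sigma\bar e$,
\begin{equation}\label{eq:residual}
\sigma^{-1}\Pi X_g'\hat u_g=e_g-\Pi H_g\bar e.
\end{equation}

\subsection{Main Results}

Define the average moments
$$
(\gamma,\ \kappa,\ \mu_{1,2}',\ \mu_{2,2})=\avg E\left[(\omega_{1g}^3,\ \omega_{1g}^4,\ \omega_{1g}\omega_{2g}',\ \omega_{2g}'\Gamma\omega_{2g})\right],
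$$
and let $b=\mu_{1,2}'\Gamma\mu_{1,2}$. The second Edgeworth polynomial is\footnote{GU write $q_2=-\{\frac12(k_2+k_1^2)He_1+\frac1{24}(k_4+4k_1k_3)He_3+\frac1{72}k_3^2He_5\}$. Their definitions give $k_2+k_1^2=2\gamma^2+\mu_{2,2}+2b$, $k_4+4k_1k_3=16\gamma^2-2\kappa+12b$, and $k_3^2=4\gamma^2$, so their polynomial is \eqref{eq:q2}. The Hermite polynomials $He_0,\ldots,He_5$ are $1$, $z$, $z^2-1$, $z^3-3z$, $z^4-6z^2+3$, and $z^5-10z^3+15z$.}
\begin{equation}\label{eq:q2}
q_2(z)=\frac{\kappa}{12}(z^3-3z)-\frac{\gamma^2}{18}(z^5+2z^3-3z)-\frac z2\left\{\mu_{2,2}+b(z^2-1)\right\}.
\end{equation}
Let $\hat\omega_{1g}$ and $\hat\omega_{2g}$ be the scores with $(\hat\sigma,\hat u_g)$ in place of $(\sigma,u_g)$, and let $\hat q_2$ be \eqref{eq:q2} evaluated at their sample moments. With $z_\alpha=\Phi^{-1}(1-\alpha/2)$, the critical value of GU is
$$
\widehat{cv}=z_\alpha-G^{-1}\hat q_2(z_\alpha).
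$$
For a fixed neighborhood $\mathcal N$ of $z_\alpha$, the error of the Cram\'er-Edgeworth expansion is
$$
r_G=\sup_{z\in\mathcal N}\left|\Pr(|t|\le z)-\left\{2\Phi(z)-1+2G^{-1}q_2(z)\phi(z)\right\}\right|.
$$
We say that the expansion holds if $r_G=o(G^{-1})$ under $H_0$. The next assumption collects the remaining hypotheses of GU's main theorem.

\begin{assumption}\label{as:moments}
(i) $\sigma^{-1}$ and $\|\Pi\|$ are bounded in $G$. (ii) $\sup_g\|H_g\|<\infty$. (iii) $\sup_gE\|X_g'u_g\|^{16}<\infty$.
\end{assumption}

\begin{thm}\label{thm:main}
Under Assumption \ref{as:moments} and $H_0$,
$$
\left|\Pr(|t|\le\widehat{cv})-(1-\alpha)\right|\le r_G+O(G^{-6/5}).
$$
In particular, if the expansion holds, then $\Pr(|t|\le\widehat{cv})=1-\alpha+o(G^{-1})$.
\end{thm}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The second statement is Theorem 2 of GU. The first also bounds the cost of estimating $q_2$.

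\begin{rem}
For the second statement, the exponent $16$ can be lowered to $4r$ for any real $r>2$. Indeed, inequality \eqref{eq:moment} below holds for all real $r\ge2$ by the inequality of \citet{MZ}. The proof then goes through with $E[\Delta^r]$ in place of $E[\Delta^4]$ and with $\delta=G^{-(r-2)/(2r+2)}$, and it gives the bound $r_G+O(\delta/G)$.
\end{rem}

\subsection{Sufficient Conditions for the Expansion}

One scalar smoothness condition is enough for the expansion.

\begin{assumption}\label{as:density}
There is a constant $M$ such that, for all large $G$, at least $G/M$ of the variables $\omega_{11},\ldots,\omega_{1G}$ have a density bounded by $M$.
\end{assumption}

\begin{thm}\label{thm:expansion}
Under Assumptions \ref{as:moments} and \ref{as:density}, the expansion holds for every bounded $\mathcal N\subset(0,\infty)$. Hence $\Pr(|t|\le\widehat{cv})=1-\alpha+o(G^{-1})$ under $H_0$.
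\end{thm}
\begin{proof}
See Appendix \ref{app:expansion}.
\end{proof}

GU state their conditions through the vector $\tilde\eta_g$ that stacks $X_g'u_g$, $\mathrm{vec}(H_g)\otimes X_g'u_g$, and $X_g'u_g\otimes X_g'u_g$. They reduce it to a vector $\eta_g$ such that $\tilde\eta_g=\mathbf M_1\eta_g$ and $\eta_g=\mathbf M_2\tilde\eta_g$, where the two matrices do not depend on $g$. Their Theorem 3 is the following special case of Theorem \ref{thm:expansion}.

\begin{cor}\label{cor:GU}
Suppose that, uniformly in $g$, (i) the smallest eigenvalue of $\mathrm{Var}(\eta_g)$ is bounded away from zero, (ii) the variables $a'\eta_g$ with $\|a\|=1$ have densities with a common bound, and (iii) each moment of $\eta_g$ is bounded. Then Assumptions \ref{as:moments} and \ref{as:density} are satisfied, so the expansion holds.
\end{cor}
\begin{proof}
See Appendix \ref{app:cor}.
\end{proof}

\begin{rem}
The proof shows that condition (i) forces all the matrices $H_g$ to be equal. To relax condition (i), Remark 3 of GU suggests pooling consecutive clusters. We do not pursue that variant, because Assumptions \ref{as:moments} and \ref{as:density} allow unequal $H_g$ directly. They accommodate, for example, a treatment dummy assigned by cluster, or a fixed-effects design in which half of the clusters have a zero score.
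\end{rem}

\section{Conclusion}\label{sec:conclusion}

The refinement theorem of GU follows from the fact that residual scores are uniformly close to true scores. The expansion that it assumes follows from a one-dimensional Fourier argument once the denominator of $t$ is cleared. Together, the two arguments give a size error of $o(G^{-1})$ under sixteen moments and a density condition on the scalar score. We have not tried to minimize the number of moments.

\appendix
\section{Proofs}

We work under $H_0$ and take $G$ large. The letters $C$ and $c$ denote positive constants that do not depend on $g$ or $G$ and may change between occurrences. Under Assumption \ref{as:moments}, $\lambda_g$ and $\Gamma$ are bounded, and $e_g$, $\omega_{1g}$, and $\omega_{2g}$ have bounded sixteenth moments. For independent mean-zero variables $\zeta_1,\ldots,\zeta_n$ and an even integer $r$,
\begin{equation}\label{eq:moment}
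E|\zeta_1+\cdots+\zeta_n|^r\le C_r\,n^{r/2}\max_gE|\zeta_g|^r.
\end{equation}
To see this, expand the power. A term has mean zero unless each of its indices occurs at least twice. At most $C_rn^{r/2}$ terms remain, and H\"older's inequality bounds each of them.

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Let $z=z_\alpha$, $w_g=(\omega_{1g},\omega_{2g}')'$, and $\hat w_g=(\hat\omega_{1g},\hat\omega_{2g}')'$. Let $\tilde w_g$ be $w_g$ with $\hat u_g$ in place of $u_g$ and $\sigma$ unchanged. The vector $w_g$ is a linear function of $e_g$ with bounded coefficients, and it contains $e_g$ as a subvector. Therefore \eqref{eq:residual} gives
\begin{equation}\label{eq:shift}
\max_g\|\tilde w_g-w_g\|\le C\|\bar w\|.
\end{equation}
Let $p$ range over the finitely many monomials of degree one to four on $\mathbb R^{2k+1}$, and set
$$
\Delta=\max_p\Big|\avg\{p(w_g)-E[p(w_g)]\}\Big|,\qquad\delta=G^{-1/5}.
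$$
By \eqref{eq:moment}, $\Pr(\Delta>\delta)\le\delta^{-4}E[\Delta^4]\le C\delta^{-4}G^{-2}=CG^{-6/5}$.

Suppose $\Delta\le\delta$. Then $\|\bar w\|\le C\delta$ and $\avg\|w_g\|^4\le C$. By \eqref{eq:shift} and the mean value theorem, $|p(\tilde w_g)-p(w_g)|\le C\delta(1+\|w_g\|^4)$. Averaging gives, for every $p$,
\begin{equation}\label{eq:allmoments}
\Big|\avg\{p(\tilde w_g)-E[p(w_g)]\}\Big|\le C\delta.
\end{equation}
When $p$ is the square of the first coordinate, this says that $|\hat\sigma^2/\sigma^2-1|\le C\delta$. Since $p(\hat w_g)=(\sigma/\hat\sigma)^{\deg p}p(\tilde w_g)$, the bound \eqref{eq:allmoments} also holds with $\hat w_g$ in place of $\tilde w_g$. Now $q_2(z)$ is a polynomial with bounded coefficients in the bounded moments $\avg E[p(w_g)]$, so $|\hat q_2(z)-q_2(z)|\le C\delta$.

Thus, when $\Delta\le\delta$, the critical value lies between the constants $c_\pm=z-G^{-1}q_2(z)\pm CG^{-6/5}$. It follows that
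$$
\Pr(|t|\le c_-)-CG^{-6/5}\le\Pr(|t|\le\widehat{cv})\le\Pr(|t|\le c_+)+CG^{-6/5}.
$$
Both constants equal $z+O(G^{-1})$, so they lie in $\mathcal N$. Hence $\Pr(|t|\le c_\pm)$ is within $r_G$ of $2\Phi(c_\pm)-1+2G^{-1}q_2(c_\pm)\phi(c_\pm)$. By Taylor's theorem, this quantity is
$$
2\Phi(z)-1+2\phi(z)\{c_\pm-z+G^{-1}q_2(z)\}+O(G^{-2})=1-\alpha+O(G^{-6/5}),
$$
which proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:expansion}}\label{app:expansion}

Let $z$ range over a bounded interval symmetric about zero, and put $\epsilon=G^{-1/2}$ and $\ell=\log G$. We write $\Ot(x)$ for a quantity bounded in modulus by $C\ell^Cx$. All constants are uniform in $z$ and in the Fourier variable $s$.

Let $\omega_{3g}=\omega_{1g}^2-E[\omega_{1g}^2]$ and $d=\avg E[\omega_{3g}^2]$. Define
$$
y_g=\omega_{1g}-\frac{z\epsilon}{2}\,\omega_{3g},\qquad
v_g=\begin{pmatrix}\omega_{2g}\\ \omega_{3g}\end{pmatrix},\qquad
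A=\frac z2\begin{pmatrix}\Gamma&0\\0&1/4\end{pmatrix}.
$$
The pairs $(y_g,v_g)$ are independent across $g$, with mean zero and bounded eighth moments. Set
$$
L=\epsilon\sum_{g=1}^Gy_g,\qquad V=\epsilon\sum_{g=1}^Gv_g,\qquad Z=L+\epsilon^2V'AV,\qquad\psi(s)=E[e^{isZ}].
$$
By \eqref{eq:moment}, $E\|V\|^8\le C$. The first lemma replaces $t$ by $Z$. The other two describe $\psi$ at low and at high frequencies.

\begin{lem}\label{lem:linear}
With $\rho=CG^{-15/14}$,
$$
\Pr(Z\le z-\rho)-\rho\le\Pr(t<z)\le\Pr(t\le z)\le\Pr(Z\le z+\rho)+\rho.
$$
\end{lem}
\begin{proof}
By \eqref{eq:residual}, expanding the square gives the identity in Lemma 2.1 of GU:
$$
\hat\sigma^2/\sigma^2=\avg(\omega_{1g}-\lambda_g'\bar e)^2=1+\bar\omega_3-\bar\omega_2'\Gamma\bar\omega_2.
$$
By Markov's inequality, $\|V\|\le G^{1/7}$ outside an event of probability at most $CG^{-8/7}$. In that case $\|\bar v\|=\epsilon\|V\|\le G^{-5/14}$, so $\hat\sigma>0$ and
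$$
\hat\sigma/\sigma=1+\tfrac12\bar\omega_3-\tfrac12\bar\omega_2'\Gamma\bar\omega_2-\tfrac18\bar\omega_3^2+O(G^{-15/14}).
$$
Hence $t-z$ has the same sign as $\sqrt G\,\bar\omega_1-z\hat\sigma/\sigma=Z-z+O(G^{-15/14})$.
\end{proof}

\begin{lem}\label{lem:low}
Let $\psi_0(s)=e^{-s^2/2}(1+\epsilon P_1+\epsilon^2P_2)$, where $\tau=is$ and
\begin{align*}
P_1&=\frac\gamma6(\tau^3-3z\tau^2),\\
P_2&=\frac d8(\tau^4-2z\tau^3+z^2\tau^2+z\tau)-\frac\kappa{12}\tau^4\\
&\quad+\frac{\gamma^2}{72}(\tau^6-6z\tau^5+9z^2\tau^4+9z\tau^3)+\frac z2(\mu_{2,2}\tau+b\tau^3).
\end{align*}
Then $\psi(s)=\psi_0(s)+\Ot(|s|\epsilon^3)$ for $|s|\le\ell^2$.
\end{lem}
\begin{proof}
Let $f=E[e^{\tau L}]$. Since $E[(V'AV)^2]\le C$,
\begin{equation}\label{eq:split}
\psi(s)=f+\tau\epsilon^2E[V'AV\,e^{\tau L}]+O(s^2\epsilon^4).
\end{equation}

First, we expand $f=\prod_gf_g$, where $f_g=E[e^{\tau\epsilon y_g}]=1+\Ot(\epsilon^2)$. We have $E[\omega_{1g}\omega_{3g}]=E[\omega_{1g}^3]$ and $E[\omega_{1g}^2\omega_{3g}]=E[\omega_{3g}^2]=E[\omega_{1g}^4]-E[\omega_{1g}^2]^2$. So the second, third, and fourth cumulants of $y_g$, averaged over $g$, are
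$$
1-z\epsilon\gamma+\tfrac14z^2\epsilon^2d,\qquad
\gamma-\tfrac32z\epsilon d+O(\epsilon^2),\qquad
3d-2\kappa+O(\epsilon).
$$
Because $E|y_g|^5\le C$, the fourth-order Taylor expansion of $\log f_g$ has remainder $O(|s\epsilon|^5)$. Summing over $g$ gives
$$
\sum_{g=1}^G\log f_g=\frac{\tau^2}2+\epsilon P_1+\epsilon^2P_0+\Ot(|s|\epsilon^3),
$$
where $P_0=\frac d8(\tau^4-2z\tau^3+z^2\tau^2)-\frac\kappa{12}\tau^4$. Therefore
\begin{equation}\label{eq:f}
f=e^{-s^2/2}\left\{1+\epsilon P_1+\epsilon^2(P_0+P_1^2/2)\right\}+\Ot(|s|\epsilon^3).
\end{equation}

Second, we write $V'AV=\epsilon^2\sum_{g,h}v_g'Av_h$. With $\xi_g=E[\omega_{1g}v_g]$, we have $E[v_ge^{\tau\epsilon y_g}]=\tau\epsilon\xi_g+\Ot(\epsilon^2)$. By independence,
$$
E[v_g'Av_h\,e^{\tau L}]=f\times
\begin{cases}
E[v_g'Av_g]+\Ot(\epsilon)&\text{if }g=h,\\
\tau^2\epsilon^2\xi_g'A\xi_h+\Ot(\epsilon^3)&\text{if }g\ne h.
\end{cases}
$$
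Sum over $g$ and $h$, using $\bar\xi=(\mu_{1,2}',\gamma)'$ and $f=e^{-s^2/2}+\Ot(\epsilon)$. This gives
\begin{equation}\label{eq:quadratic}
E[V'AV\,e^{\tau L}]=e^{-s^2/2}\,\frac z2\left\{\mu_{2,2}+\frac d4+\tau^2\Big(b+\frac{\gamma^2}4\Big)\right\}+\Ot(\epsilon).
\end{equation}
Substituting \eqref{eq:f} and \eqref{eq:quadratic} into \eqref{eq:split} proves the lemma.
\end{proof}

\begin{lem}\label{lem:high}
$\psi(s)=\Ot(\epsilon^3)$ for $\ell^2\le|s|\le G\ell$.
\end{lem}
\begin{proof}
Call cluster $g$ smooth if $\omega_{1g}$ has a density bounded by $M$. We first show that every smooth cluster satisfies
\begin{equation}\label{eq:cramer}
|E[e^{iay_g}]|\le\exp(-c\min\{a^2,1\})\quad\text{for all real }a\ne0.
\end{equation}
Bounds of this type are standard \citep[cf.][]{BCG}, and we include the argument. Choose $K$ with $\Pr(|\omega_{1g}|>K)\le1/4$ for all $g$ and $G$. Let $\vartheta$ be an argument of $E[e^{iay_g}]$, and let $\theta=c_1\min\{|a|,1\}$ with $0<c_1\le1$. As a function of $\omega_{1g}\in[-K,K]$, the variable $y_g$ has derivative in $[1/2,2]$ for large $G$. So the part of $[-K,K]$ on which $ay_g-\vartheta$ is within $\theta$ of $2\pi\mathbb Z$ consists of at most $K|a|+2$ intervals, each of length at most $4\theta/|a|$. Its probability is at most $4c_1(K+2)M$, which is at most $1/4$ for a small fixed $c_1$. Hence $ay_g-\vartheta$ is at least $\theta$ away from $2\pi\mathbb Z$ with probability at least $1/2$, and
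$$
1-|E[e^{iay_g}]|=E[1-\cos(ay_g-\vartheta)]\ge(1-\cos\theta)/2\ge\theta^2/5.
$$
This proves \eqref{eq:cramer}.

Now let $m=\lceil\ell^2\max\{1,G/s^2\}\rceil$. In the stated range of $s$,
$$
m\le2G/\ell^2,\qquad m\min\{s^2\epsilon^2,1\}\ge\ell^2,\qquad s^2m\le2G^2\ell^4.
$$
By Assumption \ref{as:density}, there is a set $I$ of $m$ smooth clusters. Put $V_0=\epsilon\sum_{g\notin I}v_g$ and
$$
D=V'AV-V_0'AV_0=(V-V_0)'A(V+V_0).
$$
The Cauchy-Schwarz inequality and \eqref{eq:moment} with $r=6$ give $E|D|^3\le C(m/G)^{3/2}$. Thus $E|s\epsilon^2D|^3\le C(s^2m/G^3)^{3/2}=\Ot(\epsilon^3)$, and a Taylor expansion of $e^{is\epsilon^2D}$ yields
$$
\psi(s)=\sum_{j=0}^2\frac{(is\epsilon^2)^j}{j!}\,E\left[D^je^{is(L+\epsilon^2V_0'AV_0)}\right]+\Ot(\epsilon^3).
$$
Each $D^j$ is a sum of at most $G^4$ terms, each of which involves at most four clusters and has a bounded absolute mean. In the expectation belonging to such a term, at least $m-4$ clusters of $I$ enter only through the independent factors $e^{is\epsilon y_g}$. By \eqref{eq:cramer}, that expectation is at most $Ce^{-c(\ell^2-4)}$ in modulus. Since $|s|\epsilon^2\le\ell$, the sum over $j$ is $O(\ell^2G^4e^{-c\ell^2})=O(\epsilon^3)$.
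\end{proof}

We use the smoothing inequality of \citet{Esseen} in the following form \citep[Ch.~V, Theorem 2]{Petrov}. Let $F$ be a distribution function. Let $\Psi$ have a bounded, continuous, and integrable derivative, with $\Psi(-\infty)=0$ and $\Psi(\infty)=1$. If $\psi$ and $\psi_0$ are the Fourier-Stieltjes transforms of $F$ and $\Psi$, then, for an absolute constant $C$ and every $T>0$,
\begin{equation}\label{eq:esseen}
\sup_x|F(x)-\Psi(x)|\le C\int_{-T}^T\frac{|\psi(s)-\psi_0(s)|}{|s|}\,ds+\frac CT\sup_x|\Psi'(x)|.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:expansion}]
For $j\ge1$, the function $-He_{j-1}\phi$ has Fourier-Stieltjes transform $\tau^je^{-s^2/2}$. Define $\Psi(x)$ by adding to $\Phi(x)$ the polynomial $\epsilon P_1+\epsilon^2P_2$ with each $\tau^j$ replaced by $-He_{j-1}(x)\phi(x)$. Then $\Psi$ has the transform $\psi_0$ of Lemma \ref{lem:low}, and $|\Psi'|\le C$. Also, $\psi_0(s)=O(\epsilon^3)$ for $|s|\ge\ell^2$. Lemmas \ref{lem:low} and \ref{lem:high} and inequality \eqref{eq:esseen} with $T=G\ell$ give
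$$
\sup_x|\Pr(Z\le x)-\Psi(x)|=\Ot(\epsilon^3)+O(1/(G\ell))=o(G^{-1}).
$$
By Lemma \ref{lem:linear}, both $\Pr(t\le z)$ and $\Pr(t<z)$ equal $\Psi(z)+o(G^{-1})$, uniformly in $z$.

It remains to evaluate $\Psi$ at $x=z$. At this point,
\begin{align*}
He_3-2zHe_2+z^2He_1+zHe_0&=0,\\
He_5-6zHe_4+9z^2He_3+9zHe_2&=4(z^5+2z^3-3z).
\end{align*}
The first identity removes $d$, and the other three terms of $P_2$ give the three terms of \eqref{eq:q2}. Therefore
$$
\Psi(z)=\Phi(z)+G^{-1/2}\,\frac\gamma6(2z^2+1)\phi(z)+G^{-1}q_2(z)\phi(z).
$$
The middle term is even in $z$, and $q_2$ is odd. For $z>0$, the formula $\Pr(|t|\le z)=\Pr(t\le z)-\Pr(t<-z)$ now gives $r_G=o(G^{-1})$. The last statement of the theorem follows from Theorem \ref{thm:main}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:GU}}\label{app:cor}

\begin{proof}
Since $\tilde\eta_g=\mathbf M_1\eta_g$, there are fixed matrices $B_0$ and $B_1$ with $X_g'u_g=B_0\eta_g$ and $\mathrm{vec}(H_g)\otimes X_g'u_g=B_1\eta_g$. The first equation and (iii) give Assumption \ref{as:moments}(iii). The two equations together give $(\mathrm{vec}(H_g)\otimes B_0-B_1)\eta_g=0$. By (i), $\mathrm{vec}(H_g)\otimes B_0=B_1$ for every $g$. Because $\sigma>0$, we have $B_0\ne0$, so $H_g$ does not depend on $g$ and $\Pi$ does not depend on $G$.

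It follows that $\sigma\omega_{1g}=a'\eta_g$ for the fixed vector $a=B_0'\Pi\lambda$, which is nonzero because $\sigma>0$. By (i) and (iii), $\sigma$ is bounded away from zero and infinity, which completes Assumption \ref{as:moments}. By (ii), all the $\omega_{1g}$ then have densities with a common bound, which gives Assumption \ref{as:density}.
\end{proof}

\end{document}
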